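# The Price of Efficiency in Estimating Ground Truth from Crowdsourced Labels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weighting workers by their estimated abilities is optimal when the Dawid–Skene model holds. Majority voting is safer when abilities change from item to item. We ask whether the first property must cost the second. For $n$ workers and $m$ items, we show that the smallest worst-case error of an estimator with the optimal Dawid–Skene exponent is $e^{o(n)}(e^{-nJ}+m^{-1}e^{-nR})$. Here $J$ is the worst-case exponent of majority voting, and $R\in(0,J)$ solves a finite-dimensional optimization problem. The formula holds for all growing subexponential $m$ and, under an explicit condition on the abilities, for all growing $m$. Under that condition, one estimator can have both optimal exponents exactly when $m\ge e^{n(J-R)-o(n)}$. We also find the trade-off for partially efficient estimators and attain it with a simple algorithm. By comparison, the Dawid–Skene estimator has worst-case error at least $1/4$, which falls only to order $n^{-1/2}$ when it is given the true range of the abilities.

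## 1 Introduction

Large labeled data sets are often built by showing each item to many unreliable workers and combining the answers. Majority voting treats all workers alike. The estimator of Dawid and Skene [4] fits an ability to each worker by maximum likelihood and weights the answers accordingly. In the one-coin version of their model, a worker is equally accurate on every item.

Gao and Zhou [7] compared the two methods through a pair of examples. In the first, a few experts are hidden among spammers, and only the Dawid–Skene method succeeds. The second, which they credit to Nihar Shah, has two types of items and two groups of specialists. There majority voting has exponentially small error, while projected EM has error at least of order $m^{-1/2}$ with constant probability.

These examples leave a question open. Is the failure in the second example a defect of one method, or is it the price of being optimal in the one-coin model? If it is a price, how large is it?

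We allow each item to have its own vector of abilities. We require that abilities are bounded, that nobody is worse than chance, and that the average accuracy on each item is at least $(1+\gamma)/2$. Majority voting has the minimax exponent $J\approx\gamma^2/2$ on this class. Call an estimator efficient if it attains the optimal exponent of Gao, Lu and Zhou [6] whenever the one-coin model holds. Under the conditions of Theorem 3.1, the best worst-case error of an efficient estimator is
$$e^{o(n)}\Big(e^{-nJ}+\frac1m\,e^{-nR}\Big).\tag{1}$$
The new exponent $R$ is positive, so efficiency is compatible with exponential robustness. It is strictly below $J$, so efficiency has a price unless $m$ is exponentially large. For weak crowds the price is high, because $R$ is of order $\gamma^4$. We also determine how much robustness is regained by giving up part of the optimal exponent.

The closest later work is that of Shah, Balakrishnan and Wainwright [15] and of Mandal et al. [14]. Both give algorithms with guarantees beyond the one-coin model, assuming respectively a common ranking of the workers and two separable item types. We assume no structure shared between items. To our knowledge, no earlier result shows that efficiency limits the robustness of every estimator, or identifies the limit.

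Section 2 sets up the problem and the algorithm. Section 3 gives the matching bounds. Section 4 studies the worst case of the Dawid–Skene estimator, and Section 5 discusses related work and the case left open. Proofs are in the appendix.

## 2 Background and Problem Setup

This section defines the two criteria that we trade against each other, and then describes the estimator.

### 2.1 Probabilistic Model and Two Risks

Labels are coded as $\pm1$. Item $j\in[m]$ has an unknown label $y_j$, and worker $i\in[n]$ reports $X_{ij}=y_jT_{ij}$. The signs $T_{ij}$ are independent with means $\theta_{ij}$, so the answer is correct with probability $(1+\theta_{ij})/2$. We write $X_j,T_j,\theta_j$ for the $j$-th columns. The loss of $\hat y\in[-1,1]^m$ is
$$\mathcal L(\hat y,y)=\frac1{2m}\sum_j|\hat y_j-y_j|.$$

We view a vector in $\mathbb R^n$ as a random variable by picking a worker uniformly. For such variables, $\mathrm{Av}$ denotes the mean, $\langle u,v\rangle=\mathrm{Av}(uv)$, and $\|u\|^2=\langle u,u\rangle$. A number is treated as a constant variable. Define
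$$w(\theta)=\operatorname{artanh}\theta,\qquad I(\theta)=-\tfrac12\mathrm{Av}\log(1-\theta^2),$$
$$\Phi(x)=\mathrm{Av}\Big[\tfrac{1+x}2\log(1+x)+\tfrac{1-x}2\log(1-x)\Big],$$
$$D(x\|\theta)=\Phi(x)+I(\theta)-\langle w(\theta),x\rangle.\tag{2}$$
If $P_x$ is the law of $n$ independent signs with mean vector $x$, then $nD(x\|\theta)$ is the Kullback–Leibler divergence of $P_x$ from $P_\theta$.

Fix $0<\gamma<b<1$ and put
$$\Theta=\{\theta\in[0,b]^n:\mathrm{Av}\,\theta\ge\gamma\},\qquad J=I(\gamma).$$
Unless stated otherwise, limits are taken as $n\to\infty$ with $m=m_n\to\infty$ at an arbitrary rate.

The first criterion is the **worst-case risk**
$$\mathcal W(\hat y)=\sup_y\ \sup_{\theta_1,\dots,\theta_m\in\Theta}\mathbb E\,\mathcal L(\hat y,y).$$
Shah's example in [7] has $b=0.6$ and $\gamma=0.3$. By Hoeffding's bound [10], majority voting errs on any given item with probability at most $e^{-nJ}$.

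The second criterion concerns the **one-coin model**, in which $\theta_1=\dots=\theta_m=\theta$. Its optimal exponent is $I(\theta)$ [6]. For $\rho\in(0,1]$, a sequence of estimators is **$\rho$-efficient** if, in this model,
$$\sup_y\mathbb E\,\mathcal L(\hat y,y)\le e^{-\rho nI(\theta)+o(n)}\quad\text{uniformly over }\theta\in\Theta.$$
Efficient means $1$-efficient. We seek the smallest $\mathcal W$ among $\rho$-efficient estimators.

### 2.2 Guarded Voting Algorithm

Let $K=\lceil\sqrt n\rceil$ and $\epsilon=\min(n,m)^{-1/4}$. Split the items into halves $S$ and $S'$ whose sizes differ by at most one. The following steps label $S$. The roles of the halves are then exchanged.

1. **Pilot.** Let $y_j^{\rm MV}$ be the majority vote. Project $|S'|^{-1}\sum_{j\in S'}y_j^{\rm MV}X_j$ onto $\Theta$, and round each coordinate up to a multiple of $b/K$. Call the result $\hat\theta\in\Theta$.

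2. **Profiles.** Group the workers by the value of $\hat\theta_i$. The profile $x_j\in[-1,1]^n$ of item $j$ is obtained by replacing each entry of $X_j$ with its group average. The lack of fit of a profile $z$ is
$$a(z)=\min\{D(z\|\hat\theta),\,D(z\|-\hat\theta)\}.$$

3. **Alarm.** Raise an alarm if, for some profile $z$,
$$\#\{j\in S:x_j=\pm z\}>\tau(z):=n^2\big(1+me^{-n(a(z)-\epsilon)}\big).$$

4. **Labels.** If there is no alarm and $a(x_j)<\rho I(\hat\theta)$, set $\hat y_j=\operatorname{sign}\langle w(\hat\theta),X_j\rangle$. Otherwise set $\hat y_j=y_j^{\rm MV}$.

The weighted vote in Step 4 is the Dawid–Skene plug-in rule. Since $a(0)=I(\hat\theta)$, the choice $\rho=1$ trusts that rule only on items that fit the model better than an item on which every group is evenly split. Step 4 protects against isolated unusual items, and Step 3 against many of them. The computation consists of one convex projection, averaging and sorting.

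## 3 Main Results

We first define the exponent $R$. We then show that guarded voting attains (1) and that no estimator does better.

### 3.1 Critical Quantities

Call a triple of random variables $(\theta,\eta,x)\in[0,b]^2\times[-1,1]$ **admissible** if
$$\mathrm{Av}\,\theta\ge\gamma,\qquad\mathrm{Av}\,\eta\ge\gamma,\qquad D(x\|-\theta)\le\rho I(\theta).$$
Define
$$R(\rho)=\min\{D(x\|\eta):(\theta,\eta,x)\text{ admissible}\}.\tag{3}$$
The problem involves only four averages of continuous functions on a compact set. By Carathéodory's theorem, the minimum is attained by a law with at most five atoms.

Here $\theta$ describes the crowd on ordinary items and $\eta$ describes it on an unusual item. The pattern $x$ occurs often enough on ordinary items with label $-1$ that a $\rho$-efficient estimator must label it $-1$. An unusual item with label $+1$ produces this pattern with probability about $e^{-nD(x\|\eta)}$.

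**Proposition 3.1.**

(i) $R(\rho)\asymp\gamma^2(\gamma^2+1-\rho)$, with constants depending only on $b$.

(ii) $0<R(1)<J$. On the other hand, $R(\rho)\ge J$ if $\rho\le\gamma^2/(2I(b))$.

(iii) For fixed $b$, as $\gamma\to0$,
$$R(1)=(1+o(1))\,\frac{27\,\gamma^4}{32\,w(b)^2}.$$

The asymptotically worst crowd in (iii) has the form of Shah's example. One third of the workers know the ordinary items, and the other two thirds know the unusual ones.

### 3.2 Error Bounds for Guarded Voting

**Theorem 3.1 (Guarded voting).** *The guarded estimator is $\rho$-efficient. Suppose that one of the following holds:*

*(a) $\log m=o(n)$;*

*(b) $b^2\le1/2$;*

*(c) $\rho=1$ and $\gamma\le1/4$.*

*Then*
$$\mathcal W(\hat y)\le e^{o(n)}\Big(e^{-nJ}+\frac1m\,e^{-nR(\rho)}\Big).\tag{4}$$
*Without any of these conditions, (4) holds with $R(\rho)/2$ in place of $R(\rho)$.*

1. *Remark on the conditions.* Condition (b) allows accuracies up to about $0.85$ and covers Shah's example. Condition (c) allows every $b<1$ when the guaranteed average accuracy is at most $5/8$. Section 5.2 shows that some condition is needed.

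2. *Remark on the second term.* Multiplying (4) by $m$ gives the expected number of mistakes. The second term then contributes $e^{-nR(\rho)+o(n)}$ mistakes in total, however many items there are.

3. *Remark on the number of items.* Efficiency holds in expectation as soon as $m\to\infty$. No relation between $m$ and $n$ is required.

### 3.3 Lower Bounds

**Theorem 3.2.** *Every estimator has $\mathcal W(\hat y)\ge e^{-nJ-o(n)}$. Every $\rho$-efficient estimator has*
$$\mathcal W(\hat y)\ge e^{-o(n)}\Big(e^{-nJ}+\frac1m\,e^{-nR(\rho)}\Big).$$

Suppose that $n^{-1}\log m\to\beta$ and that one of (a)–(c) holds. The two theorems show that the best worst-case exponent of a $\rho$-efficient estimator is
$$\min\{J,\ \beta+R(\rho)\}.$$
In particular, under (b) or (c), an efficient estimator can match the worst-case exponent of majority voting if and only if $\beta\ge J-R(1)$. This threshold is positive.

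For polynomially many items, Proposition 3.1 describes the whole trade-off. Full efficiency reduces the worst-case exponent from order $\gamma^2$ to order $\gamma^4$. Giving up any fixed fraction of the one-coin exponent restores the order $\gamma^2$. For small $\rho$ there is no price, so the conflict cannot be seen from bounds that are optimal only up to a constant in the exponent.

## 4 Comparison with the Dawid–Skene Estimator

For an interval $\mathcal C\subset[-1,1]$, the Dawid–Skene estimator maximizes the marginal likelihood
$$\prod_j\tfrac12\big(P_\theta(X_j)+P_{-\theta}(X_j)\big)$$
over $\theta\in\mathcal C^n$. It returns the posterior means $\hat y_j$ under the fitted model. Among several maximizers we take the one nearest to an independent standard Gaussian vector.

Assume in this section that $2\gamma\le b$ and that $n$ is even. In a **two-type model**, the workers form two equal groups and each item has type 1 or 2. We set $\theta_{ij}=b$ when the group matches the type, and $\theta_{ij}=0$ otherwise. Every column then lies in $\Theta$.

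### 4.1 Symmetric Range: The Error Does Not Vanish

**Theorem 4.1.** *Let $\mathcal C=[-c,c]$ with $0<c\le1$. In the two-type model with $m/2$ items of each type,*
$$\mathbb E\min\{\mathcal L(\hat y,y),\mathcal L(-\hat y,y)\}\ge\tfrac14.$$

This covers the classical estimator and the global maximizer over the projection set of [7]. The likelihood cannot tell whether the second group is always helpful or always adversarial.

### 4.2 Correct Range: The Error Is Polynomial

Restricting the abilities to their true range removes this ambiguity. The resulting rate is still far from (1).

**Theorem 4.2.** *Let $\mathcal C=[0,b]$ and $m/n^2\to\infty$. Then $\mathcal W(\hat y)\asymp n^{-1/2}$, with constants depending only on $b$ and $\gamma$.*

Unlike the lower bound of order $m^{-1/2}$ in [7], this error does not decrease as items are added. The rate is reached when a fraction $n^{-1/2}$ of the items have the second type.

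## 5 Discussion

### 5.1 Related Work and Future Directions

Exponential bounds for EM with a good initializer are given in [7, 18], and the exact exponent $I(\theta)$ is due to [6]. Estimating weights from a majority vote, as in Step 1, is studied by Li and Yu [13].

The OBI-WAN estimator of [15] is also designed to work both inside and outside the one-coin model. Its guarantee over their permutation-based class is polynomial in $n$, and its error exponents do not adapt to the signal. The papers [12, 14, 16] learn a fixed number of latent types. Mandal et al. [14] also show that one weight vector can fail on a two-type model. Theorem 3.2 applies to all estimators, including those that cluster the items first.

Several ideas used here are classical. Balancing risk in a small model against worst-case risk in a larger one goes back to Hodges and Lehmann [9] and Bickel [1]. Step 4 and the change of measure in the lower bound follow Hoeffding's theory of divergence tests [11]. Step 3 and the second-moment argument for Theorem 5.1 are in the spirit of sparse mixture detection [5]. The main work in the upper bound is to show that the two checks together lose nothing for arbitrary item-dependent abilities. This is done in Lemmas A.1 and A.2.

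Our results concern exponents, and we have not tuned the algorithm for small crowds. Sparse assignments and multiple classes remain to be studied.

### 5.2 Very Accurate Crowds

When all workers are very accurate, many unusual items can escape detection together.

**Theorem 5.1.** *Let $\kappa=(b-\gamma)/\sqrt{1-b^2}$. Every $\rho$-efficient estimator satisfies*
$$\mathcal W(\hat y)\ge m^{-1/2}e^{-n(R(\rho)+\kappa)-o(n)}.$$
*If $b=1-s$ and $\gamma=1-2s$ with $s>0$ small enough, and $m=\lceil e^{n/100}\rceil$, then no efficient estimator satisfies (4) with $\rho=1$.*

Thus (1) is false for some parameters outside (a)–(c). In that region we determine the second exponent only within a factor of two, and the exact rate is open.

## Appendix A. Proof of Theorem 3.1

Write $R=R(\rho)$, $w_b=w(b)$, $w_\gamma=w(\gamma)$ and $\Lambda=w_b^2/I(b)$. We begin with some elementary facts. Let $\theta,\eta$ take values in $[0,b]$ and have mean at least $\gamma$. Then
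$$D(x\|\eta)\ge\tfrac12\|x-\eta\|^2,\quad\Phi(x)\ge\tfrac12\|x\|^2,\quad I(\theta)\ge J\ge\tfrac12\gamma^2,\quad\|w(\theta)\|^2\le\Lambda I(\theta).\tag{5}$$
The first two are Pinsker's inequality and the third is Jensen's. The last holds because $I(\theta)=\mathrm{Av}\log\cosh w(\theta)$ and $u^{-2}\log\cosh u$ decreases for $u>0$. For numbers $u$, the power series show that $\Phi(u)/u^2$ and $I(u)/u^2$ increase with $|u|$. In particular $\Phi(u)\le u^2$.

By (2), the last admissibility constraint reads
$$\Phi(x)+(1-\rho)I(\theta)+\langle w(\theta),x\rangle\le0.\tag{6}$$
Let $2\gamma\le v\le b$ and $0\le u\le1$. The triple that equals $(v,0,-u)$ or $(0,2\gamma,2\gamma)$ with equal probabilities gives
$$\Phi(u)+\Phi(2\gamma)+(1-\rho)I(v)\le u\,w(v)\quad\Longrightarrow\quad R\le\tfrac12\Phi(u).\tag{7}$$

The addition formula for $\cosh$ and Jensen's inequality give
$$\mathrm{Av}\log\cosh(w(\theta)-w_\gamma)=I(\theta)+J+\mathrm{Av}\log(1-\gamma\theta)\le I(\theta)-J.$$
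Since $\Phi$ is the convex conjugate of $\log\cosh$, it follows that
$$|\langle w(\theta)-w_\gamma,x\rangle|\le\Phi(x)+I(\theta)-J.\tag{8}$$
Applying (8) to $\eta$ yields
$$D(x\|\eta)\ge J-w_\gamma\mathrm{Av}\,x.\tag{9}$$

### A.1 Two Comparison Lemmas

The first lemma compares point probabilities within a group whose members have different abilities.

**Lemma A.1.** *Let $P$ be the probability mass function of the average of $k$ independent nondegenerate signs, and let $\eta$ be its mean. For each $x$ in the support, $P(x)\le e^{-kD(x\|\eta)}$. For every real $s$ between $x$ and $\eta$, there is a support point $z$ with $|z-s|\le2/k$ and*
$$P(x)\le(k+1)^3P(z)\,e^{-k[D(x\|\eta)-D(z\|\eta)]}.$$

*Proof.* The first claim follows from Theorem 1 of [10]. Let $B$ be the mass function when all $k$ signs have mean $\eta$. The standard bounds for types [2, Chapter 11] are
$$(k+1)^{-1}e^{-kD(u\|\eta)}\le B(u)\le e^{-kD(u\|\eta)}.$$
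Under $P$, the probability of $l$ plus signs is proportional to the elementary symmetric polynomial $e_l$ of the odds. Newton's inequalities [8] state that $e_l/\binom kl$ is log-concave in $l$. Hence $r=P/B$ is log-concave.

By Darroch's theorem [3], a sum of independent Bernoulli variables has a mode within one of its mean. So $P$ has a mode $u_0$ with $|u_0-\eta|\le2/k$. We have $r(u_0)\ge P(u_0)\ge1/(k+1)$ and $r(x)\le k+1$. Every support point $z$ between $x$ and $u_0$ therefore satisfies
$$r(z)\ge\min\{r(x),r(u_0)\}\ge r(x)/(k+1)^2.$$
With the bounds on $B$, this gives the stated inequality for each such $z$. If $s$ lies between $x$ and $u_0$, take a nearest such point. Otherwise $s$ lies between $u_0$ and $\eta$, and we take $z=u_0$. ∎

The second lemma pairs each misleading pattern $x$ with a more probable pattern $z$ whose frequency is controlled by the alarm. Put $R'=R$ under (b) or (c), and $R'=R/2$ otherwise.

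**Lemma A.2.** *Let $(\theta,\eta,x)$ be admissible, and let $a(z)=\min\{D(z\|\theta),D(z\|-\theta)\}$. There is a point $z$ on the segment from $x$ to $\eta$ such that*
$$D(x\|\eta)-D(z\|\eta)\ge\max\{R',\ J-a(z)\}.$$

*Proof.* Write $w=w(\theta)$, $d=D(x\|\eta)\ge R$ and $z_t=(1-t)x+t\eta$. Convexity gives $d-D(z_t\|\eta)\ge td$. By (2), the function
$$h(t)=d-D(z_t\|\eta)+D(z_t\|\theta)$$
is affine.

It suffices to find $t\in[0,1]$ with $td\ge R'$ and $h(t)\ge J$. Indeed, if $\langle w,z_t\rangle\ge0$, then $a(z_t)=D(z_t\|\theta)$ and $z_t$ works. If not, then since $\langle w,\eta\rangle\ge0$ there is $t'\in(t,1]$ with $\langle w,z_{t'}\rangle=0$. There $a(z_{t'})\ge I(\theta)\ge J$, and $z_{t'}$ works.

*General case.* By (6), $\langle w,x\rangle\le0$. Hence (8) gives
$$w_\gamma\mathrm{Av}\,x\le\Phi(x)+I(\theta)-J\le D(x\|\theta)-J.$$
Combining this with (9) gives $D(x\|\theta)+d\ge2J$. Since $h(0)=D(x\|\theta)$ and $h(1)=d+D(\eta\|\theta)\ge d$, we get $h(1/2)\ge J$. Thus $t=1/2$ works whenever $d\ge2R'$. This settles the case $R'=R/2$. In the other cases we may assume $d<2R$, and we show that $h(1)\ge J$.

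*Case (b).* Let $w'=w(\eta)$. The quantity $D(\eta\|\theta)$ is the average Bregman divergence of $\log\cosh$ between $w$ and $w'$. The second derivative of $\log\cosh$ on $[0,w_b]$ is at least $1-b^2\ge1/2$, so $D(\eta\|\theta)\ge\frac14\|w-w'\|^2$. By (6),
$$d\ge I(\eta)+2\Phi(x)+\langle w-w',x\rangle.$$
Adding and using (5),
$$h(1)\ge J+\big\|x+\tfrac12(w-w')\big\|^2\ge J.$$

*Case (c).* We may assume $b^2>1/2$. Then $I(b)>0.346$ and $\gamma^2/w_b^2<0.081$. Also $J\le0.525\gamma^2$, and $\Phi(u)\le0.525u^2$ for $|u|\le1/2$. Apply (7) with $v=b$ and $u=7\gamma^2/(3w_b)<1/2$. Its hypothesis holds because $0.525\,(4+\frac{49}9\cdot0.081)<\frac73$. We obtain $R\le1.43\gamma^4/w_b^2$, and so
$$4\Lambda RJ\le9\gamma^6\le\tfrac9{16}\gamma^4.\tag{10}$$
By (2) and (6),
$$h(1)\ge I(\theta)-\|w\|\,\|\eta-x\|+\Phi(\eta)+\Phi(x)+d.$$
By (5), the last three terms sum to at least
$$\tfrac12\big(\|\eta\|^2+\|x\|^2+\|\eta-x\|^2\big)\ge\tfrac34\|\eta\|^2\ge\tfrac34\gamma^2.$$
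By (5), (10) and $d<2R$,
$$\|w\|\,\|\eta-x\|\le\sqrt{4\Lambda RI(\theta)}\le\tfrac34\gamma^2\sqrt{I(\theta)/J}.$$
The function $A\mapsto A-\frac34\gamma^2\sqrt{A/J}$ increases for $A\ge J$, because $J\ge\gamma^2/2$. Therefore $h(1)\ge J-\frac34\gamma^2+\frac34\gamma^2=J$. ∎

### A.2 Efficiency

It is enough to treat the half $S$. There are at most $K+1$ groups, and hence at most $N=(n+1)^{K+1}=e^{o(n)}$ profiles. Let $t_j=y_jx_j$ be the profile of $T_j$.

Assume the one-coin model with $\theta\in\Theta$. Put $m'=|S'|$, $\delta=(1-b)\epsilon/4$ and $\tilde\theta=m'^{-1}\sum_{j\in S'}T_j$. Each coordinate of $\tilde\theta-\theta$ is sub-Gaussian with variance proxy $1/m'$, so $\mathbb E\exp(m'(\tilde\theta_i-\theta_i)^2/4)\le\sqrt2$. Therefore
$$\mathbb P(\|\tilde\theta-\theta\|>\delta)\le2^{n/2}e^{-nm'\delta^2/4}.$$
By a union bound over subsets of $S'$, majority voting errs on more than $\delta m'$ of these items with probability at most $2^{m'}e^{-\delta m'nJ}$. Since $m'\delta^2\to\infty$ and $n\delta\to\infty$, both probabilities are eventually below $e^{-nI(b)}$.

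Outside these events, the vector projected in Step 1 is within $3\delta$ of $\theta$. Projection onto the convex set $\Theta$ does not increase this distance. Rounding adds at most $1/K$, which is at most $\delta$ for large $n$. Thus $\|\hat\theta-\theta\|\le(1-b)\epsilon$.

Condition on such a pilot. Then $P_\theta\le e^{n\epsilon}P_{\hat\theta}$ pointwise, and $|I(\hat\theta)-I(\theta)|\le\epsilon$. Consequently, for $j\in S$,
$$\mathbb P(t_j=z)\le e^{-n(D(z\|\hat\theta)-\epsilon)}.\tag{11}$$
The count in Step 3 is a sum of independent indicators with mean at most $2\tau(z)/n^2$. By Chernoff's bound, it exceeds $\tau(z)$ with probability at most $(2e/n^2)^{\tau(z)}\le e^{-n^2}$ for $n\ge4$. An alarm thus has probability at most $Ne^{-n^2}$.

If $D(t_j\|\hat\theta)<\rho I(\hat\theta)$, then $a(x_j)<\rho I(\hat\theta)$, and (2) gives $\langle w(\hat\theta),t_j\rangle>0$. In the absence of an alarm, item $j$ is then labeled correctly. By (11), the complementary event has probability at most $Ne^{-\rho nI(\theta)+2n\epsilon}$. All these bounds are uniform in $\theta$ and $y$, which proves $\rho$-efficiency.

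### A.3 Worst-Case Risk

Now let $\theta_1,\dots,\theta_m\in\Theta$ be arbitrary, and condition on the answers in $S'$. We use only that $\hat\theta\in\Theta$ takes at most $K+1$ values. Let $\eta_j\in\Theta$ be obtained by averaging $\theta_j$ within groups. Let $\mathcal B$ be the set of profiles $x$ with $D(x\|-\hat\theta)<\rho I(\hat\theta)$.

Majority voting contributes at most $e^{-nJ}$ to the error probability of each item. Any other error on $j\in S$ requires that there is no alarm and that $t_j\in\mathcal B$.

For $x\in\mathcal B$, the triple $(\hat\theta,\eta_j,x)$ is admissible. The first part of Lemma A.1, applied to each group, gives $\mathbb P(t_j\in\mathcal B)\le Ne^{-nR}$. This proves (4) under (a).

For the other claims, fix $j\in S$ and $x\in\mathcal B$, and let $s$ be the point supplied by Lemma A.2. It is constant on groups. Applying the second part of Lemma A.1 in each group gives a profile $z$ with $\mathrm{Av}|z-s|\le2(K+1)/n$ and
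$$\mathbb P(t_j=x)\le N^3\,\mathbb P(t_j=z)\,e^{-n[D(x\|\eta_j)-D(z\|\eta_j)]}.$$
The scalar divergence is bounded and uniformly continuous on $[-1,1]\times[-b,b]$. Replacing $s$ by $z$ therefore changes $D(\cdot\|\eta_j)$ and $a$ by a uniform $o(1)$. Summing over $x\in\mathcal B$ and $j\in S$, with $\mu(z)=\sum_{j\in S}\mathbb P(t_j=z)$, we obtain
$$\sum_{j\in S}\mathbb P(t_j\in\mathcal B)\le e^{o(n)}\sum_z\mu(z)\min\{e^{-nR'},e^{-n(J-a(z))}\}.\tag{12}$$

If $\mu(z)>2\tau(z)$ for some $z$, Chernoff's lower-tail bound shows that the probability of no alarm is at most $e^{-\mu(z)/8}\le e^{-n^2/4}$. The additional risk is then negligible. Otherwise $\mu(z)\le2\tau(z)$ for every $z$, and the right side of (12) is at most
$$e^{o(n)}\,2Nn^2\big(e^{-nR'}+me^{-n(J-\epsilon)}\big).$$
Divide by $m$, average over $S'$, and add the two halves. This completes the proof. ∎

## Appendix B. Proofs of Theorem 3.2 and Theorem 5.1

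**Lemma B.1.** *For $x\in[-1,1]^n$, $\theta\in[-b,b]^n$ and $f:\{\pm1\}^n\to[0,1]$,*
$$P_\theta f\ge e^{-nD(x\|\theta)-n^{2/3}}\big(P_xf-Cn^{-1/3}\big),$$
*where $Pf$ denotes the expectation of $f$ and $C$ depends only on $b$.*

*Proof.* Under $P_x$, the variable $\log(P_x/P_\theta)$ has mean $nD(x\|\theta)$. Its variance is $\sum_i(1-x_i^2)(w(x_i)-w(\theta_i))^2\le Cn$, where terms with $|x_i|=1$ are zero. By Chebyshev's inequality, it exceeds its mean by more than $n^{2/3}$ with probability at most $Cn^{-1/3}$. Change measure on the complementary event. ∎

*Proof of Theorem 3.2.* Give the labels independent uniform priors. In the one-coin model with vector $\theta$, define
$$f(u)=\frac1m\sum_j\mathbb E\Big[\frac{1+\hat y_j}2\,\Big|\,X_j=u\Big].$$
The other columns are independent of $(y_j,X_j)$, so the Bayes risk of $\hat y$ is $\frac12P_{-\theta}f+\frac12P_\theta(1-f)$. Take $\theta\equiv\gamma$ and apply Lemma B.1 to both terms with $x=0$. This gives $\mathcal W(\hat y)\ge e^{-nJ-o(n)}$.

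Now let $\hat y$ be $\rho$-efficient, and fix $\xi>0$. Take a minimizer of (3) with at most five atoms, and replace $x$ by $(1-t)x-t\theta$ for a small $t>0$. By convexity, the divergence constraint becomes strict. By continuity, the objective is at most $R+\xi/2$. Assign $\lfloor n\pi\rfloor$ workers to each atom of mass $\pi$, and give the remaining workers the values $(b,b,-b)$. For some $c>0$ and all large $n$, this produces vectors $\theta,\eta\in\Theta$ and $x\in[-1,1]^n$ with
$$D(x\|-\theta)\le\rho I(\theta)-c,\qquad D(x\|\eta)\le R+\xi.$$
Define $f$ using this $\theta$. Efficiency gives $P_{-\theta}f\le e^{-\rho nI(\theta)+o(n)}$, so Lemma B.1 implies $P_xf\to0$.

Consider a second prior, under which each item independently has ability vector $\eta$ with probability $\alpha$, and $\theta$ otherwise. Define $g$ under this prior as $f$ was defined. Then $\sup|g-f|$ is at most the total variation distance between the two laws of $X$. If that distance tends to zero, then $P_xg\to0$. Counting only errors on items with vector $\eta$ and label $+1$, we get
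$$\mathcal W(\hat y)\ge\frac\alpha2P_\eta(1-g)\ge\alpha\,e^{-n(R+\xi)-o(n)}.\tag{13}$$
For $\alpha=1/(nm)$, the distance is at most $1/n$. Since $\xi$ is arbitrary, the theorem follows. ∎

*Proof of Theorem 5.1.* Keep the same construction. Since $\log(1+u^2)\le|u|$ and $\mathrm{Av}|\eta-\theta|\le2(b-\gamma)$,
$$1+\chi^2(P_\eta\|P_\theta)=\prod_i\Big(1+\frac{(\eta_i-\theta_i)^2}{1-\theta_i^2}\Big)\le e^{2n\kappa}.$$
Take $\alpha=n^{-1}m^{-1/2}e^{-n\kappa}$. Even with the labels revealed, the $\chi^2$ divergence between the two laws of the data is at most
$$(1+\alpha^2e^{2n\kappa})^m-1\le e^{1/n^2}-1.$$
So (13) applies and proves the first claim.

For the second claim, let $\eta\equiv\gamma$ and $v=0.02/w_\gamma$. Let $(\theta,x)$ equal $(1-s,\,v-0.1)$ or $(1-3s,\,v+0.1)$ with equal probabilities. As $s\to0$,
$$\Phi(x)\to\Phi(0.1)<0.0051,\qquad\langle w(\theta),x\rangle\to0.02-\tfrac1{40}\log3<-0.007.$$
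By (6), the triple is admissible for $\rho=1$ and small $s$. Hence $R(1)\le J+\Phi(x)-0.02<J-0.01$. The right side of (4) then has exponent $R(1)+0.01$. The lower bound just proved has exponent $R(1)+0.005+\kappa$, which is smaller for small $s$ because $\kappa\le\sqrt s$. ∎

## Appendix C. Proof of Proposition 3.1

For the lower bounds, take a minimizer of (3) and put $w=w(\theta)$ and $\delta=\|\eta-x\|$. Then $R\ge\delta^2/2$.

(i) If $\delta\ge\gamma/2$, the lower bound is immediate. Otherwise $\|x\|\ge\gamma/2$. Since $\langle w,\eta\rangle\ge0$, (5) and (6) give
$$\frac{\gamma^2}8+\frac{1-\rho}\Lambda\|w\|^2\le\|w\|\,\delta.$$
Thus $\delta\ge\gamma^2/(8w_b)$ and $\delta^2\ge\gamma^2(1-\rho)/(2\Lambda)$, which proves the lower bound.

For the upper bound, put $\sigma^2=\gamma^2+1-\rho$ and $M=(5+I(b))/b$. If $\sigma\le1/M$, use (7) with $v=b\gamma/\sigma\in[2\gamma,b]$ and $u=M\gamma\sigma\le\gamma$. The left side of its hypothesis is at most $(5+I(b))\gamma^2=uv\le u\,w(v)$. Hence $R\le M^2\gamma^2\sigma^2$. If $\sigma>1/M$, the constant triple $(\gamma,\gamma,-\gamma)$ gives
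$$R\le2\gamma w_\gamma\le2(w_b/b)M^2\gamma^2\sigma^2.$$

(ii) Positivity follows from (i). To see that $R(1)<J$, let $\eta\equiv\gamma$, and let $\theta\in\{0,b\}$ have mean $\gamma$. Choose $c$ with $\mathrm{Av}\,w(\theta)<c<w_b$, and put $x=t(c-w(\theta))$. Then $\mathrm{Av}\,x$ is a positive multiple of $t$, $\langle w(\theta),x\rangle$ is a negative multiple of $t$, and $\Phi(x)=O(t^2)$. For small $t>0$, the triple is admissible and
$$D(x\|\eta)=J+\Phi(x)-w_\gamma\mathrm{Av}\,x<J.$$
If $\rho\le\gamma^2/(2I(b))$, Pinsker's inequality gives $\|x+\theta\|\le\gamma$ for every admissible triple. Hence $\mathrm{Av}\,x\le0$, and (9) gives $R\ge J$.

(iii) Take the triple that equals $(b,0,-u)$ with probability $1/3$ and $(0,3\gamma/2,3\gamma/2)$ with probability $2/3$. For $\gamma\le b/3$, it is admissible when $\Phi(u)+2\Phi(3\gamma/2)\le uw_b$. This permits $u=(1+o(1))\,9\gamma^2/(4w_b)$. The objective is $\Phi(u)/3$, which gives the upper bound.

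For the lower bound, return to a minimizer and let $q$ be the probability that $x<0$. On this event, $|x|\le|\eta-x|$. So (6) and the Cauchy–Schwarz inequality give $\Phi(x)\le w_b\sqrt q\,\delta$. Also $\mathrm{Av}\,x_+\ge\gamma-\delta$. Therefore
$$\gamma^2-2\gamma\delta\le(\mathrm{Av}\,x_+)^2\le2(1-q)\Phi(x)\le2\sqrt q\,(1-q)\,w_b\delta\le\frac{4w_b}{3\sqrt3}\,\delta.$$
It follows that $R(1)\ge\frac12\gamma^4\big(\frac{4w_b}{3\sqrt3}+2\gamma\big)^{-2}$, which has the stated asymptotics. ∎

## Appendix D. Proofs of Theorem 4.1 and Theorem 4.2

*Proof of Theorem 4.1.* Negate the rows of the second group, and then the columns of the second type. The two informative blocks are unchanged, and the other two blocks consist of fair signs. The law of $X$ is therefore preserved.

Negating a column does not change the likelihood. Negating a row negates the corresponding coordinate of each maximizer. Our choice among maximizers respects this symmetry in law. Hence $\hat y$ has the same law as the vector obtained by negating its entries of the second type.

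Let $s_k\in[-1,1]$ be the average of $y_j\hat y_j$ over items of type $k$. Then
$$\mathbb E|s_1+s_2|=\tfrac12\mathbb E\big(|s_1+s_2|+|s_1-s_2|\big)=\mathbb E\max(|s_1|,|s_2|)\le1.$$
The loss in the theorem equals $\frac12-\frac14|s_1+s_2|$. ∎

*Proof of Theorem 4.2.* In this proof $u\cdot v$ and $|u|$ are the unnormalized Euclidean product and norm. Constants $c,C>0$ depend only on $b$ and $\gamma$. Parametrize the model by $w\in W=[0,w_b]^n$. The normalized log-likelihood, up to a constant, and the loss are
$$\ell(w)=\frac1m\sum_j\log(2\cosh(w\cdot T_j))-\sum_i\log\cosh w_i,\qquad r(w)=\frac1m\sum_j\frac1{1+e^{2w\cdot T_j}}.$$
Let $\bar\ell,\bar r$ be their expectations, and put $Z=\sup_W|\ell-\bar\ell|$. We have
$$\mathbb EZ\le Cn/\sqrt m,\qquad\mathbb E\sup_W|r-\bar r|\le C\sqrt{n/m}.\tag{14}$$
The first bound follows from symmetrization and contraction, since $\log\cosh$ is 1-Lipschitz. For the second, $u\mapsto1/(1+e^{2u})$ is a mixture of indicators of half-lines, and half-spaces in $\mathbb R^n$ have VC dimension $n+1$. These standard arguments [17, Chapters 6 and 8] need only independence of the $T_j$.

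Put $\theta^\circ=m^{-1}\sum_j\theta_j$ and $w^\circ=\operatorname{artanh}\theta^\circ\in W$. Then
$$\bar\ell(w)=\sum_i(w_i\theta_i^\circ-\log\cosh w_i)+\psi(w),\qquad\psi(w)=\frac1m\sum_j\mathbb E\log(1+e^{-2w\cdot T_j})\ge0.$$
The first sum is $(1-b^2)$-strongly concave on $W$ and is maximized at $w^\circ$. So any maximizer $\hat w$ of $\ell$ satisfies
$$\tfrac12(1-b^2)|\hat w-w^\circ|^2\le\psi(\hat w)+2Z.\tag{15}$$

*Upper bound.* Fix $w\in W$, and put $\Delta=|w-w^\circ|$ and $\mu_j=w\cdot\theta_j/\sqrt n\ge0$. For $t\ge0$, let $A(t)$ be the fraction of items with $\mu_j\le t$, and let $u=m^{-1}\sum_{j:\mu_j\le t}\theta_j$. Then $|u|\ge\gamma\sqrt n\,A(t)$, and $0\le u\le\theta^\circ\le w^\circ$ coordinatewise. Hence
$$|u|^2\le w^\circ\cdot u\le t\sqrt n\,A(t)+\Delta|u|\le(t/\gamma+\Delta)|u|.$$
This gives $A(t)\le(t/\gamma+\Delta)/(\gamma\sqrt n)$. By Hoeffding's lemma,
$$\frac1m\sum_j\mathbb Ee^{-w\cdot T_j/\sqrt n}\le\frac Cm\sum_je^{-\mu_j}=C\int_0^\infty A(t)e^{-t}\,dt\le\frac{C(1+\Delta)}{\sqrt n}.$$
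For all real $v$, we have $1/(1+e^{2v})\le e^{-v/\sqrt n}$ and $\log(1+e^{-2v})\le2\sqrt n\,e^{-v/\sqrt n}$. Therefore
$$\bar r(w)\le C(1+\Delta)/\sqrt n,\qquad\psi(w)\le C(1+\Delta).\tag{16}$$
Together with (15), this yields $|\hat w-w^\circ|\le C(1+\sqrt Z)$. Now (14) and (16) give $\mathbb E\,r(\hat w)\le C/\sqrt n$.

*Lower bound.* Take the two-type model with $\lceil m/\sqrt n\rceil$ items of the second type. For large $n$, we have $w_i^\circ\ge b/2$ in the first group and $w_i^\circ\le C/\sqrt n$ in the second.

Fix $w\in W$ with $|w-w^\circ|\le C$. For an item of the second type, $w\cdot T_j$ is a sum of independent bounded variables. Its mean is at most $C\sqrt n$, and its variance is at least $(1-b^2)|w|^2\ge cn$. By the Berry–Esseen theorem, $\mathbb P(w\cdot T_j\le0)\ge c$. Hence $\bar r(w)\ge c/\sqrt n$.

This applies to $\hat w$ on the event $Z\le1$, whose probability tends to one by (14). Finally,
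$$\mathbb E\,r(\hat w)\ge\frac c{\sqrt n}\,\mathbb P(Z\le1)-C\sqrt{\frac nm},$$
and the last term is $o(n^{-1/2})$. ∎

## References

[1] P. J. Bickel. Parametric robustness: small biases can be worthwhile. *Ann. Statist.* 12, 1984.

[2] T. M. Cover and J. A. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[3] J. N. Darroch. On the distribution of the number of successes in independent trials. *Ann. Math. Statist.* 35, 1964.

[4] A. P. Dawid and A. M. Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics* 28, 1979.

[5] D. Donoho and J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* 32, 2004.

[6] C. Gao, Y. Lu and D. Zhou. Exact exponent in optimal rates for crowdsourcing. arXiv:1605.07696.

[7] C. Gao and D. Zhou. Minimax optimal convergence rates for estimating ground truth from crowdsourced labels. arXiv:1310.5764.

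[8] G. H. Hardy, J. E. Littlewood and G. Pólya. *Inequalities*, 2nd ed. Cambridge University Press, 1952.

[9] J. L. Hodges and E. L. Lehmann. The use of previous experience in reaching statistical decisions. *Ann. Math. Statist.* 23, 1952.

[10] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.

[11] W. Hoeffding. Asymptotically optimal tests for multinomial distributions. *Ann. Math. Statist.* 36, 1965.

[12] D. Kim, J. Lee and H. W. Chung. A worker-task specialization model for crowdsourcing: efficient inference and fundamental limits. arXiv:2111.12550.

[13] H. Li and B. Yu. Error rate bounds and iterative weighted majority voting for crowdsourcing. arXiv:1411.4086.

[14] S. Mandal, S. T. Kong, D. Katselis and R. Srikant. Spectral clustering for crowdsourcing with inherently distinct task types. arXiv:2302.07393.

[15] N. B. Shah, S. Balakrishnan and M. J. Wainwright. A permutation-based model for crowd labeling: optimal estimation and robustness. arXiv:1606.09632.

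[16] D. Shah and C. Lee Yu. Reducing crowdsourcing to graphon estimation, statistically. arXiv:1703.08085.

[17] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[18] Y. Zhang, X. Chen, D. Zhou and M. I. Jordan. Spectral methods meet EM: a provably optimal algorithm for crowdsourcing. arXiv:1406.3824.
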